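# A SHORT PROOF OF THE PRIMAL ERROR BOUNDS FOR AUGMENTED LAGRANGIAN AND LAGRANGIAN RELAXATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Izmailov and Solodov used sensitivity theory to bound the primal error of the method of multipliers by a computable residual. Their theorem concerns subproblem minimizers converging to a solution, with bounded dual iterates. The bound is linear under a first order sufficient condition, and of square-root type under a second order condition in which the multiplier may depend on the direction. In both cases the error in the objective is at most linear. We give a short proof of this theorem that uses only Taylor's formula and compactness of the unit sphere. The proof needs neither the dual update rule nor a positive lower bound on the penalty parameters. For convergent primal and bounded dual sequences, it also gives the companion results on penalty methods and Lagrangian relaxation.

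**Key words.** Error bound, method of multipliers, Lagrangian relaxation, sufficient optimality conditions.

**AMS subject classifications.** 90C30, 90C46, 65K05

## 1 Introduction

This note concerns the nonlinear program

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & F(x)=0,\ \ G(x)\le 0,\end{array} \tag{1.1}$$

with $f:\mathbf R^n\to\mathbf R$, $F:\mathbf R^n\to\mathbf R^l$ and $G:\mathbf R^n\to\mathbf R^m$. Throughout, $\bar x$ is a feasible point at which $f$, $F$ and $G$ are twice differentiable. No constraint qualification is imposed. Write

$$L(x,\lambda,\mu)=f(x)+\langle\lambda,F(x)\rangle+\langle\mu,G(x)\rangle$$

for the Lagrangian, and $\mathcal M(\bar x)$ for the set of pairs $(\lambda,\mu)\in\mathbf R^l\times\mathbf R^m$ such that

$$\frac{\partial L}{\partial x}(\bar x,\lambda,\mu)=0,\quad \mu\ge0,\quad \langle\mu,G(\bar x)\rangle=0. \tag{1.2}$$

With $A(\bar x)=\{i\mid G_i(\bar x)=0\}$, the critical cone is

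$$C(\bar x)=\{\xi\in\mathbf R^n\mid F'(\bar x)\xi=0,\ \ \langle G_i'(\bar x),\xi\rangle\le0\ \ \forall\, i\in A(\bar x),\ \ \langle f'(\bar x),\xi\rangle\le0\}.$$

We work under the first order sufficient condition (FOSC)

$$C(\bar x)=\{0\}, \tag{1.3}$$

or under the second order sufficient condition (SOSC)

$$\forall\,\xi\in C(\bar x)\setminus\{0\}\ \ \exists\,(\lambda,\mu)\in\mathcal M(\bar x)\ \text{ such that }\ \left\langle\frac{\partial^2L}{\partial x^2}(\bar x,\lambda,\mu)\xi,\xi\right\rangle>0. \tag{1.4}$$

Near a primal-dual solution whose multiplier serves all directions in (1.4), the primal error is bounded by a multiple of the Karush–Kuhn–Tucker residual [3]. The dual iterates of an algorithm need not approach such a multiplier, and there may be none. Izmailov and Solodov [6, Theorem 3.1] showed that a bound survives along the iterates of the method of multipliers. If the subproblem minimizers $x^k$ converge to $\bar x$, the dual iterates are bounded, and the penalty parameters stay away from zero, then $\|x^k-\bar x\|$ is $O(\delta_k)$ under FOSC and $O(\delta_k^{1/2})$ under SOSC. Here $\delta_k$ is the residual (3.3) below. In both cases $f(x^k)-f(\bar x)=O(\delta_k)$.

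The proof in [6] has four steps:

1. Each $x^k$ is shown to solve a perturbation of (1.1).
2. The dual iterates for inactive constraints are shown to vanish eventually, so that the perturbations tend to zero.
3. This is used to bound the perturbed optimal values from above.
4. The sensitivity theorems [5, Theorems 2, 3] are applied.

Our proof drops the first, second and fourth steps. The upper bound of the third step holds at every iteration because $\bar x$ is feasible. One short argument by contradiction then gives all the estimates, under either sufficient condition. No perturbed problem, value function or external result is involved.

The ingredients are known, and the contribution is the shorter route. Passing to a limit of normalized directions is the classical way to prove second order sufficiency; see [7] and [2, Section 3.3]. The identity (3.7) and the comparison of $x^k$ with $\bar x$ are taken from [6]. Apart from [5, 6], the closest result we know is that of Benko, Gfrerer, Ye, Zhang and Zhou [1, Section 3]. For twice continuously differentiable data and far more general constraints, they show that a second order condition with direction-dependent multipliers makes $\bar x$ an *essential local minimizer of second order*. This means that the larger of $f(x)-f(\bar x)$ and the constraint violation grows at least quadratically near $\bar x$. That property would give the square-root estimate in Lemma 2.1 below, leaving the first order case and the lower bound on $f(x^k)$ to further arguments. We obtain all three together.

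All norms are Euclidean. As usual, $a_k=O(b_k)$ means that $|a_k|\le Kb_k$ for some constant $K$ and all large $k$; the numbers $b_k\ge0$ are allowed to vanish.

## 2 A Basic Estimate

The following lemma involves no algorithm, and it does not require $\delta_k$ to tend to zero.

**Lemma 2.1** *Let $x^k\to\bar x$, and let $\delta_k\ge0$ and $R\ge0$ be such that, for all $k$,*

$$\|F(x^k)\|\le\delta_k,\qquad G_i(x^k)\le\delta_k\ \ (i=1,\dots,m),\qquad f(x^k)-f(\bar x)\le R\delta_k. \tag{2.1}$$

*Suppose that either FOSC (1.3) holds and $q=1$, or SOSC (1.4) holds and $q=2$. Then*

$$\|x^k-\bar x\|^q+|f(x^k)-f(\bar x)|=O(\delta_k). \tag{2.2}$$

**Proof.** Put $t_k=\|x^k-\bar x\|$ and $\Delta_k=f(x^k)-f(\bar x)$. If (2.2) fails, we may pass to a subsequence along which $t_k>0$,

$$\frac{\delta_k}{t_k^q+|\Delta_k|}\to0, \tag{2.3}$$

and $(x^k-\bar x)/t_k$ converges to a unit vector $\xi$. Since $\Delta_k=O(t_k)$, (2.3) gives $\delta_k/t_k\to0$. Divide (2.1) by $t_k$, keeping only the indices $i\in A(\bar x)$, and pass to the limit. This yields $\xi\in C(\bar x)$, which is impossible under FOSC.

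Under SOSC, take the multiplier $(\lambda,\mu)$ that (1.4) provides for $\xi$. By (1.2), the function $L(\cdot,\lambda,\mu)$ has value $f(\bar x)$ and gradient zero at $\bar x$. Taylor's formula therefore shows that $(L(x^k,\lambda,\mu)-f(\bar x))/t_k^2$ tends to $\frac12\langle\frac{\partial^2L}{\partial x^2}(\bar x,\lambda,\mu)\xi,\xi\rangle>0$. Hence, for some $\gamma>0$ and all large $k$,

$$\gamma t_k^2\ \le\ L(x^k,\lambda,\mu)-f(\bar x)\ \le\ \Delta_k+K\delta_k,$$

where $K=\|\lambda\|+\sum_i\mu_i$, and the second inequality uses (2.1) and $\mu\ge0$. Together with $\Delta_k\le R\delta_k$, this gives both $\gamma t_k^2\le(R+K)\delta_k$ and $-K\delta_k\le\Delta_k\le R\delta_k$, contradicting (2.3). ∎

## 3 Augmented Lagrangian

For $c>0$, set

$$L_c(x,\lambda,\mu)=f(x)+\langle\lambda,F(x)\rangle+\frac c2\|F(x)\|^2+\frac1{2c}\sum_{i=1}^m\Big((\max\{0,\mu_i+cG_i(x)\})^2-\mu_i^2\Big).$$

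At iteration $k$, the method of multipliers [4, 8] has a parameter $c_k>0$ and a pair $(\lambda^k,\mu^k)\in\mathbf R^l\times\mathbf R^m_+$. It takes for $x^k$ a minimizer of $L_{c_k}(\cdot,\lambda^k,\mu^k)$ over $\mathbf R^n$, and then sets

$$\lambda^{k+1}=\lambda^k+c_kF(x^k),\qquad \mu_i^{k+1}=\max\{0,\mu_i^k+c_kG_i(x^k)\},\quad i=1,\dots,m. \tag{3.1}$$

The only property of this procedure that the proof uses is

$$L_{c_k}(x^k,\lambda^k,\mu^k)\le L_{c_k}(\bar x,\lambda^k,\mu^k). \tag{3.2}$$

The residual introduced in [6] is

$$\delta_k=\|(F(x^k),z^k)\|,\qquad\text{where}\quad z_i^k=\max\{-\mu_i^k/c_k,\ G_i(x^k)\},\quad i=1,\dots,m. \tag{3.3}$$

The next statement contains [6, Theorem 3.1], which assumes in addition that $x^k$ is a minimizer, that (3.1) holds, and that $\inf_k c_k>0$.

**Theorem 3.1** *Let $c_k>0$, let $\{(\lambda^k,\mu^k)\}\subset\mathbf R^l\times\mathbf R^m_+$ be bounded, and let $x^k\to\bar x$. Assume (3.2) for all $k$; this is automatic if $x^k$ minimizes $L_{c_k}(\cdot,\lambda^k,\mu^k)$ over $\mathbf R^n$. Define $\delta_k$ by (3.3).*

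*(i) Under FOSC (1.3),*

$$\|x^k-\bar x\|=O(\delta_k), \tag{3.4}$$

$$f(x^k)=f(\bar x)+O(\delta_k). \tag{3.5}$$

*(ii) Under SOSC (1.4), the estimate (3.5) remains valid, and*

$$\|x^k-\bar x\|=O(\delta_k^{1/2}). \tag{3.6}$$

**Proof.** We verify (2.1) with $R=\sup_k\|(\lambda^k,\mu^k)\|$. Its first two conditions follow from (3.3), since $G(x^k)\le z^k$. For the third, substitute $\max\{0,\mu_i^k+c_kG_i(x^k)\}=\mu_i^k+c_kz_i^k$ in the definition of $L_{c_k}$ and expand the squares:

$$L_{c_k}(x^k,\lambda^k,\mu^k)=f(x^k)+\langle\lambda^k,F(x^k)\rangle+\langle\mu^k,z^k\rangle+\frac{c_k}2\delta_k^2. \tag{3.7}$$

At the feasible point $\bar x$ we have $F(\bar x)=0$ and $0\le\max\{0,\mu_i^k+c_kG_i(\bar x)\}\le\mu_i^k$, so $L_{c_k}(\bar x,\lambda^k,\mu^k)\le f(\bar x)$. Now (3.2), (3.7) and the Cauchy–Schwarz inequality give

$$f(x^k)-f(\bar x)+\frac{c_k}2\delta_k^2\le R\delta_k. \tag{3.8}$$

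Thus (2.1) holds, and Lemma 2.1 gives (i) and (ii). ∎

Although the proof does not need it, $\delta_k$ does tend to zero when (3.1) holds and $\inf_kc_k>0$, as observed in [6]. Indeed, $F(x^k)\to0$, and for $i\in A(\bar x)$ we have $|z_i^k|\le|G_i(x^k)|\to0$. For $i\notin A(\bar x)$, the numbers $c_kG_i(x^k)$ are eventually below a negative constant, so (3.1) forces $\mu_i^k=z_i^k=0$ for large $k$.

Since the dual sequence in Theorem 3.1 is any bounded one, the theorem also covers the penalty setting of [6, Theorem 3.2], where $c_k\to+\infty$. The remaining assertion of that result comes from the term in (3.8) that we have not yet used.

**Theorem 3.2** *In the setting of Theorem 3.1, suppose that (3.5) holds, as it does under FOSC or SOSC. Then $\delta_k=O(1/c_k)$.*

**Proof.** The derivation of (3.8) used neither sufficient condition. By (3.8) and (3.5), $c_k\delta_k^2=O(\delta_k)$. Divide by $c_k\delta_k$ whenever $\delta_k>0$. ∎

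The exponents in Theorem 3.1 are sharp by [6, Examples 3.1, 3.2]. We close the section by showing that, with no update rule imposed, boundedness of the dual sequence cannot be omitted.

**Example 3.1** Take $n=l=1$, $m=0$, $f(x)=x^2$, $F(x)=x^4$ and $\bar x=0$. Then $\mathcal M(\bar x)=\mathbf R$ and SOSC holds. For $\lambda^k=-3k/2$ and $c_k=k^3$,

$$L_{c_k}(x,\lambda^k)=\tfrac12\,x^2(kx^2-1)^2(kx^2+2)\ge0.$$

Hence $x^k=k^{-1/2}$ is a global minimizer, and $x^k\to\bar x$. But $\delta_k=k^{-2}$, so $|x^k-\bar x|=\delta_k^{1/4}$ and $f(x^k)-f(\bar x)=\delta_k^{1/2}$. Both (3.5) and (3.6) fail.

## 4 Lagrangian Relaxation

In Lagrangian relaxation, $x^k$ minimizes $L(\cdot,\lambda^k,\mu^k)$ over $\mathbf R^n$, and the dual points come from a method for maximizing the dual function. The residual used in [6] for this scheme is

$$\delta_k=\|(F(x^k),z^k)\|,\qquad\text{where}\quad z_i^k=\begin{cases}G_i(x^k)&\text{if }\mu_i^k>0,\\ \max\{0,G_i(x^k)\}&\text{if }\mu_i^k=0.\end{cases} \tag{4.1}$$

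The estimates of [6, Theorem 4.1] are obtained for projected subgradient steps, with boundedness of the dual sequence as a standing assumption of that section. We keep that assumption and allow any dual method.

**Theorem 4.1** *Let $\{(\lambda^k,\mu^k)\}\subset\mathbf R^l\times\mathbf R^m_+$ be bounded, and let $x^k\to\bar x$. Assume that $L(x^k,\lambda^k,\mu^k)\le L(\bar x,\lambda^k,\mu^k)$ for all $k$; this is automatic if $x^k$ minimizes $L(\cdot,\lambda^k,\mu^k)$ over $\mathbf R^n$. Then assertions (i) and (ii) of Theorem 3.1 are valid for the residual (4.1).*

**Proof.** Again $G(x^k)\le z^k$, which gives the first two conditions in (2.1). Since $\langle\mu^k,G(x^k)\rangle=\langle\mu^k,z^k\rangle$ and $\bar x$ is feasible,

$$f(x^k)+\langle\lambda^k,F(x^k)\rangle+\langle\mu^k,z^k\rangle=L(x^k,\lambda^k,\mu^k)\le L(\bar x,\lambda^k,\mu^k)\le f(\bar x).$$

Thus the third condition holds with $R=\sup_k\|(\lambda^k,\mu^k)\|$, and Lemma 2.1 applies. ∎

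## References

[1] M. Benko, H. Gfrerer, J.J. Ye, J. Zhang, and J. Zhou. Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems, 2022. arXiv:2203.10015.

[2] J.F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems.* Springer, New York, 2000.

[3] W.W. Hager and M.S. Gowda. Stability in the presence of degeneracy and error estimation. *Mathematical Programming*, 85:181–192, 1999.

[4] M.R. Hestenes. Multiplier and gradient methods. *Journal of Optimization Theory and Applications*, 4:303–320, 1969.

[5] A.F. Izmailov. Mathematical programs with complementarity constraints: regularity, optimality conditions, and sensitivity. *Computational Mathematics and Mathematical Physics*, 44:1145–1164, 2004.

[6] A.F. Izmailov and M.V. Solodov. Primal error bounds based on the augmented Lagrangian and Lagrangian relaxation algorithms. *Pacific Journal of Optimization*, 2(3), 2006.

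[7] G.P. McCormick. Second order conditions for constrained minima. *SIAM Journal on Applied Mathematics*, 15:641–652, 1967.

[8] M.J.D. Powell. A method for nonlinear constraints in minimization problems. In R. Fletcher, editor, *Optimization*, pages 283–298. Academic Press, London, 1969.
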